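# Fisher Information in the Relevant Subset without Repeats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lane (2021) showed that, in nonlinear regression, a hybrid measure approximates the Fisher information in the relevant subset with relative error $O_p(n^{-1})$. That theorem needs a fixed number of heavily repeated design points, and the case without repeats was left open. This work settles that case for analytic mean functions. Without repeats a nontrivial exact ancillary need not exist. However, the residuals from a slowly growing linear model are ancillary up to any prescribed power of $1/n$, and a closed-form measure approximates the information in the subset they define. Its relative error is $O_p(n^{-2})$ with repeats, and $O_p(n^{-2})$ up to logarithmic factors for every fixed design. The results allow heavy-tailed errors and extend to adaptive relevant subset designs on a continuous region.

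## 1 Introduction

A statistic $A$ whose distribution does not involve the parameter is *ancillary*, and the samples that share its observed value make up a *relevant subset*. Fisher (1934) proposed that precision be assessed within this subset. The present setting is the regression model
$$y_i=\eta_{x_i}(\theta)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i\in\mathcal X$, $\theta\in\Theta\subset\mathbb R^p$, and the errors are independent with known density $f=e^{-\rho}$.

Write $\psi=\rho'$, $\mu_j=E\rho^{(j)}(\varepsilon_1)$ and $\mu=\mu_2$. Let $\dot\eta_i$ and $\ddot\eta_i$ be the gradient and Hessian of $\eta_i=\eta_{x_i}(\theta)$. With $\varepsilon_i=y_i-\eta_i$, the observed information is
$$I(\theta)=K(\theta)-\sum_i\psi(\varepsilon_i)\ddot\eta_i,\qquad K(\theta)=\sum_i\rho''(\varepsilon_i)\dot\eta_i\dot\eta_i^T .$$
The Fisher information of the realized design and the Fisher information in the relevant subset are
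$$F(\theta)=\mu\sum_i\dot\eta_i\dot\eta_i^T\quad\text{and}\quad H(\theta)=E_\theta[I(\theta)\mid A].$$
Relevant subset designs choose the $x_i$ sequentially to make $H$ large, so they need a tractable approximation to it.

### 1.1 The Role of Repeats

Suppose the design has a fixed number $d$ of support points, each used a number of times proportional to $n$. The differences between responses at the same point form an exact ancillary. For this ancillary, Theorem 2.2 of Lane (2021) states that
$$n^{-1}(J-H)=O_p(n^{-1}),\tag{1}$$
while $F$ and $I$ have error $O_p(n^{-1/2})$. The *hybrid* measure $J$ is $K$ with each $\varepsilon_i$ replaced by its within-group maximum likelihood residual. Accuracy of the order in (1) is called second order.

Lane (2022) evaluates $H$ by one numerical integral per support point. Both approaches rest on repeats, since there are no within-group differences when the $x_i$ are distinct. Remark 2 of Lane (2021) poses second-order approximation without repeats as an open problem. The simulations in that paper use a continuous design region, where repeats cannot be guaranteed.

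### 1.2 Approximate Ancillaries and Laplace's Method

Approximate ancillaries have a long history [Efron and Hinkley (1978), Cox (1980)]. For identically distributed data, Amari (1982) and Skovgaard (1985) show that conditioning on them recovers the information lost by the maximum likelihood estimate. Skovgaard (1986) raises their order of ancillarity step by step. Fraser, Fraser and Staicu (2010) construct second-order ancillaries in continuous models, including nonlinear regression. The statistic used here is instead the classical residual configuration of a linear model [Fisher (1934), Fraser (1979)], applied to a model that nearly contains the nonlinear one.

Conditional expectations given a configuration are ratios of Laplace integrals. Their expansion is classical in fixed dimension [Lindley (1980), Tierney and Kadane (1986)]. It has been extended to growing dimension under bounds on derivative tensors and tails [Katsevich (2024), Katsevich and Katsevich (2026)]. The correction used below is the usual first Laplace term. What is added here is the relevant subset, a remainder bound in terms of leverages, and its validity for arbitrary fixed designs, adaptive designs and heavy tails.

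### 1.3 Summary of Contributions

Section 2 shows that exact ancillarity must be relaxed when there are no repeats, and constructs a statistic that is ancillary to any polynomial order. The main result, Theorem 2.4, approximates the resulting $H$ more accurately than (1) and does not require repeats. Theorem 2.5 finds the leading error of the hybrid measure and determines when $K$ is accurate.

Section 3 applies these results to repeated designs, adaptive designs and arbitrary fixed designs. Section 4 discusses their limits, and Section 5 contains the conditions and proofs.

## 2 Approximating the Information in the Relevant Subset

The first result concerns the exponential decay model, Example 2 of Lane (2021).

**Proposition 2.1.** *Let $\eta_x(\theta)=\theta_1(1-e^{-\theta_2x})$, with $\Theta$ open and nonempty. Let the errors be normal or scaled Student $t$, Cauchy included. If the fixed points $x_1,\dots,x_n>0$ are linearly independent over the rationals, then every ancillary event has probability $0$ or $1$.*

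The hypothesis holds for Lebesgue almost every design, so a general theory without repeats has to use approximate ancillaries. The link between incompleteness and algebraic relations among parameters goes back to Wijsman (1958) and Linnik (1968).

### 2.1 A Relevant Subset without Repeats

Repeats confine the mean vector to a linear space of small dimension. Smoothness has nearly the same effect.

**Definition 2.2.** A function $\phi:\mathcal X\to\mathbb R^k$ is a *linear cover* with accuracy $\delta$ if the following holds for every $\theta\in\Theta$. The function $x\mapsto\eta_x(\theta)$, and each entry of $\dot\eta_x$, $\ddot\eta_x$ and $\dot\eta_x\dot\eta_x^T$, is within $\delta$ of some linear combination $\phi(x)^Tb$ at all points the design can use.

Indicators of the support points give a cover with $k=d$ and $\delta=0$. For analytic models, $\delta=n^{-M}$ is reached with $k$ a power of $\log n$ (Section 3).

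Let $X$ have rows $\phi(x_i)^T$, let $V$ be its column space, and let $P=(h_{ij})$ be the orthogonal projection on $V$. The relevant subset is defined by
$$A=y-Py .$$
For the indicator cover this is the within-group configuration. In general, $A$ and $k$ fitted coefficients together determine the data.

The design may be sequential, with $x_i$ a measurable function of $y_1,\dots,y_{i-1}$. It is called *invariant* if, for every $b$, replacing each $y_j$ by $y_j+\phi(x_j)^Tb$ leaves all design points unchanged. Fixed designs are invariant. So are designs that use the past only through its residuals, as in Lane (2022).

The design enters the error bounds through a nonrandom positive definite matrix $\Sigma$ and nonrandom numbers $\lambda_i$ such that, for all samples,
$$X^TX\ge\Sigma,\qquad \phi(x_i)^T\Sigma^{-1}\phi(x_i)\le\lambda_i .\tag{2}$$
Put
$$\lambda=\max_i\lambda_i,\qquad\kappa=\sum_i\lambda_i,\qquad\tau=\sum_i\lambda_i^2 .$$
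For a fixed design take $\Sigma=X^TX$. Then $\lambda_i=h_{ii}$ and $\kappa=k$.

**Proposition 2.3.** *Assume the conditions of Section 5, and let $U=\sum_i\psi(\varepsilon_i)\dot\eta_i$ be the score. The laws of $A$ under any two values of $\theta$ are within $C\sqrt n\,\delta$ in total variation. Moreover,*
$$E\|E[U\mid A]\|^2\le Cn\delta^2,\qquad E\|\operatorname{Var}(U\mid A)-H\|\le Cn\delta .$$

Thus $A$ carries negligible information about $\theta$, and $H$ is the Fisher information of the conditional model up to a negligible error.

### 2.2 A Corrected Hybrid Measure

The measure is built from the likelihood residuals $e$ of the linear model. That likelihood may have several modes, so one is selected with a convex pilot fit.

Let $\chi(t)=\{1+(t-t_0)^2\}^{1/2}$, with $t_0$ chosen so that $E\chi'(\varepsilon_1)=0$. Let $\tilde e$ minimize $\sum_i\chi(z_i)$ over $z\in y+V$. Fix $s\in(0,1/4]$ so small that $\underline\rho(t)=\inf_{|z|\le4s}\rho''(t+z)$ satisfies $E\underline\rho(\varepsilon_1)\ge3\mu/4$. Define $e$ as a measurable minimizer of $\sum_i\rho(z_i)$ over
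$$\{z\in y+V:\ \|z-\tilde e\|_\infty\le s\}.$$
Both $\tilde e$ and $e$ are functions of $A$. The proof shows that, with probability tending to one, $e$ equals the residual vector of any uniformly consistent root of the likelihood equations.

Let $D=\operatorname{diag}\{\rho''(e_i)\}$ and $Q=(q_{ij})=X(X^TDX)^{-1}X^T$, with $Q=0$ if the inverse does not exist. The hybrid and *corrected hybrid* measures are
$$J(\theta)=\sum_i\rho''(e_i)\dot\eta_i\dot\eta_i^T,\qquad J^*(\theta)=\sum_i\omega_i\dot\eta_i\dot\eta_i^T,$$
where
$$\omega_i=\rho''(e_i)+\tfrac12\rho^{(4)}(e_i)q_{ii}-\tfrac12\rho'''(e_i)\sum_jq_{ij}\rho'''(e_j)q_{jj}.\tag{3}$$

**Theorem 2.4.** *Assume the conditions of Section 5. For each $\theta\in\Theta$,*
$$n^{-1}\{J^*(\theta)-H(\theta)\}=O_p(\tau/n)=o_p(n^{-1}).$$

Apart from invariance, the only requirement on the design is $\lambda\kappa\log n\to0$. For a fixed design with leverages of comparable size, this reads $k^2\log n/n\to0$, and the error is $O_p(k^2/n^2)$. The weights $\omega_i$ require no integration and do not depend on $\theta$.

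### 2.3 Simpler Measures

Put $c=\mu_3/\mu$, $r=\rho''-c\psi$ and
$$K^\circ(\theta)=\sum_ir(\varepsilon_i)\dot\eta_i\dot\eta_i^T .$$

**Theorem 2.5.** *Assume the conditions of Section 5. For each $\theta\in\Theta$,*
$$H-J=\frac{\mu\mu_4-\mu_3^2}{2\mu^2}\sum_ih_{ii}\dot\eta_i\dot\eta_i^T+o_p(k),\tag{4}$$
$$H-K^\circ=O_p(\sqrt\kappa).\tag{5}$$

The constant in (4) is $-3/4$ for standard Cauchy errors. When it is nonzero and $\|\dot\eta_i\|$ is bounded away from zero, $H-J$ has exact order $k$. The rate (1) is then sharp for $J$ when $k$ is fixed, and it fails when $k\to\infty$.

Equation (5) can be written as
$$H-F=\sum_i\{r(\varepsilon_i)-\mu\}\dot\eta_i\dot\eta_i^T+O_p(\sqrt\kappa).$$
Here $\operatorname{Var}r(\varepsilon_1)=\mu^2\gamma^2$, where $\gamma$ is the statistical curvature of the error law [Efron (1975)]. So $H$ has the same fluctuation of order $\sqrt n$ about $F$ as it has with repeats, whichever cover is used. It also follows that $n^{-1}(F-H)$ and $n^{-1}(I-H)$ are $O_p(n^{-1/2})$.

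*Remark 1.* Lane (2021) did not expect (1) to extend to $K$. By (5),
$$K-H=c\sum_i\psi(\varepsilon_i)\dot\eta_i\dot\eta_i^T+O_p(\sqrt\kappa).$$
That expectation is therefore correct when $\mu_3\ne0$. For symmetric errors, however, $K$ is second-order accurate up to the factor $\sqrt\kappa$.

*Remark 2.* The errors in $K^\circ$ may be replaced by residuals $y_i-\eta_{x_i}(\tilde\theta)$, for any $\tilde\theta=\theta+O_p(n^{-1/2})$. Indeed, if $w_i$ is an entry of $\dot\eta_i\dot\eta_i^T$, the change in that entry is $-\sum_iw_ir'(\varepsilon_i)\dot\eta_i^T(\tilde\theta-\theta)+O_p(1)$. This is $O_p(1)$ because $Er'(\varepsilon_1)=0$.

## 3 Fixed and Relevant Subset Designs

Throughout this section the errors satisfy condition (C1) of Section 5, and $M\ge3$ is an arbitrary constant.

### 3.1 Designs with Repeats

Consider a fixed design with $n_j$ observations at its $j$th support point, $j=1,\dots,d$, and use the indicator cover. Let $L_{lj}$ be the sum of $\rho^{(l)}(e_i)$ over group $j$, and let $\dot\eta_{(j)}$ be the gradient at that point.

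**Corollary 3.1.** *If (C2) holds and $d\log n/\min_jn_j\to0$, then*
$$H=\sum_{j=1}^d\Big(L_{2j}+\frac{L_{4j}}{2L_{2j}}-\frac{L_{3j}^2}{2L_{2j}^2}\Big)\dot\eta_{(j)}\dot\eta_{(j)}^T+O_p\Big(\sum_j n_j^{-1}\Big).$$

In the setting of (1) the relative error falls from $n^{-1}$ to $n^{-2}$, as the one-dimensional Laplace expansion would predict. The corollary also allows $d$ to grow.

### 3.2 Continuous Design Regions

**Corollary 3.2.** *Let $\mathcal X$ be a compact interval. Suppose that $\eta_x$, $\dot\eta_x$ and $\ddot\eta_x$ are continuous in $\theta$ and extend holomorphically in $x$ to a fixed complex neighborhood of $\mathcal X$, with a bound uniform in $\theta$. Then the polynomials of degree less than $k=\lceil C_M\log n\rceil$ form a cover with accuracy $n^{-M}$. Let the first $m$ design points be equally spaced across $\mathcal X$.*

*(a) If the remaining points are fixed and $\log^4n/m\to0$, then $J^*-H=O_p(\log^3n/m)$.*

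*(b) If they follow any invariant rule and $n\log^5n/m^2\to0$, then $J^*-H=O_p(n\log^4n/m^2)$.*

Part (b) covers the one-step ahead rule that minimizes a criterion $\Psi\{J^*(\theta_0)+\mu\dot\eta_x(\theta_0)\dot\eta_x(\theta_0)^T\}$ over $x$, where $\theta_0$ is a fixed guess and $J^*$ uses the data so far. The initial grid may be a vanishing fraction of the sample.

| Measure | Fixed number of repeated points | $n$ equally spaced points |
|---|---|---|
| $F$, $I$ | $n^{-1/2}$ [Lane (2021)] | $n^{-1/2}$ |
| $J$ | $n^{-1}$ [Lane (2021)] | $n^{-1}\log n$ |
| $K^\circ$ | $n^{-1}$ | $n^{-1}(\log n)^{1/2}$ |
| $J^*$ | $n^{-2}$ | $n^{-2}\log^3n$ |

*Table 1. Order in probability of the difference from $H$, divided by $n$.*

### 3.3 Arbitrary Fixed Designs

For fixed designs the leverage condition can be removed, by leaving some observations out of the conditioning.

**Theorem 3.3.** *Let $\Theta$ be a bounded open box. Suppose $\theta\mapsto\eta_x(\theta)$ extends holomorphically to a fixed complex neighborhood of $\overline\Theta$, with a bound uniform in $x$. Let*
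$$(\log n)^{2p+2}/n\le\epsilon_n=o(1/\log n).$$
*For every sequence of fixed designs there is a nonrandom set $B$ of $O\{(\log n)^{2p+1}/\epsilon_n\}$ indices, and a cover of the remaining points with $k=O(\log^pn)$, having the following properties. Compute $A$ and $J^*$ from the observations outside $B$, and let $H$ and $K^\circ$ refer to the whole sample. Then the laws of $A$ under any two parameter values are within $Cn^{1/2-M}$ in total variation. For each $\theta\in\Theta$,*
$$H=J^*+\mu\sum_{i\in B}\dot\eta_i\dot\eta_i^T+O_p(\epsilon_n),\qquad H-K^\circ=O_p\big(\sqrt{k+|B|}\big)=o_p(\sqrt n).$$

Nothing is assumed about $\mathcal X$ or the placement of the points. With $\epsilon_n=(\log n)^{-2}$ the approximation is better than second order, and $A$ fixes all but a power of $\log n$ of the $n$ coordinates. The smallest permitted $\epsilon_n$ gives relative error $O_p\{n^{-2}(\log n)^{2p+2}\}$.

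## 4 Discussion

The approximation of $H$ depends on repeats only through the linear space they create, and a linear cover supplies such a space for any design. The results apply to all three mean functions studied by Lane (2021), on bounded boxes of positive parameters bounded away from zero. They also apply to all three error laws used there.

There are four limits.

- Six derivatives of $\rho$ are used, against four for (1).
- Ancillarity is approximate. By Proposition 2.1 this cannot be avoided in general.
- The statistic $A$ complements the fit of the covering model, just as the within-group configuration complements the $d$ group estimates. In general neither complements $\hat\theta$ alone.
- Designs that use a running estimate of $\theta$ are generally not invariant and are not covered.

## 5 Technical Details

The cover and the design may change with $n$. The conditions are as follows.

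- **(C1)** $f>0$, $\rho\in C^6(\mathbb R)$ and $EG(\varepsilon_1)^4<\infty$, where $G(t)=1+\max_{1\le j\le6}\sup_{|z|\le1}|\rho^{(j)}(t+z)|$.
- **(C2)** $\Theta$ is open, $\eta$ is twice continuously differentiable in $\theta$, and $\dot\eta$ and $\ddot\eta$ are bounded on $\mathcal X\times\Theta$.
- **(C3)** $\phi$ is a linear cover with $k\ge1$ and $\delta\le n^{-3}$.
- **(C4)** The design is invariant, (2) holds, and $\lambda\kappa\log n\to0$.

Condition (C1) holds for Student $t$, Cauchy, normal and logistic errors, and for $f\propto e^{-t^4/4}$. It makes $f,f',f'',f'''$ integrable. Hence $f,f',f''$ are bounded, $E\psi(\varepsilon_1)=0$ and $\mu=E\psi(\varepsilon_1)^2>0$.

Constants $C$ do not depend on $n$. Unmarked norms are Euclidean or Frobenius, and functions and products of vectors are taken coordinatewise.

Let $a_i=\Sigma^{-1/2}\phi(x_i)$, so that $\|a_i\|^2\le\lambda_i$. By (2), each $u\in V$ has the form $u_i=a_i^Tz$ with $\|z\|\le\|u\|$. Hence, for $u\in V$ and $\zeta\in\mathbb R^n$,
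$$u_i^2\le\lambda_i\|u\|^2,\qquad\|P\zeta\|\le\Big\|\sum_i\zeta_ia_i\Big\|,\qquad\Big|\sum_i\zeta_iu_i^2\Big|\le\Big\|\sum_i\zeta_ia_ia_i^T\Big\|\,\|u\|^2.\tag{6}$$
In particular $h_{ii}\le\lambda_i$, $k\le\kappa$ and $1/n\le\tau\le\lambda\kappa\to0$.

Suppose $\zeta_i=w_ig(\varepsilon_i)$, where $w_i$ is a bounded function of $x_i$ and $g(\varepsilon_1)$ has mean zero and finite variance. The vector and matrix sums in (6) are then martingales, and their second moments give
$$\|P\zeta\|=O_p(\sqrt\kappa),\qquad\sup_{u\in V,\,\|u\|=1}\Big|\sum_i\zeta_iu_i^2\Big|=O_p(\sqrt\tau).\tag{7}$$

### 5.1 Proof of Proposition 2.1

For these laws there is $s_0>0$ such that $f$ is holomorphic on $|\operatorname{Im}z|<s_0$, with $|f(z)|\le Cf(\operatorname{Re}z)$. Let $\mathcal S$ be an event whose probability is $\alpha$ for all $\theta\in\Theta$. The function
$$g(z)=\int\{1_{\mathcal S}(y)-\alpha\}\prod_if(y_i-z_i)\,dy$$
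is holomorphic on the tube $\max_i|\operatorname{Im}z_i|<s_0$. The map $\theta\mapsto g\{\eta_{x_1}(\theta),\dots,\eta_{x_n}(\theta)\}$ is real analytic on $\mathbb R^2$ and vanishes on $\Theta$, so it vanishes everywhere.

Fix $0<\theta_1<s_0/2$ and set $\tilde g(z)=g\{\theta_1(1-z_1),\dots,\theta_1(1-z_n)\}$. This is holomorphic for $\max_i|z_i|<2$. The function $t\mapsto\tilde g(e^{-tx_1},\dots,e^{-tx_n})$ is holomorphic on $\operatorname{Re}t>-\log2/\max_ix_i$. It is zero for real $t$, hence also for imaginary $t$.

By Kronecker's theorem, the points $(e^{-tx_1},\dots,e^{-tx_n})$ with $t$ imaginary are dense in the unit torus. So $\tilde g$ vanishes on the torus, and by Cauchy's formula on the unit polydisc. The identity theorem gives $g\equiv0$.

Finally, $f$ is a scale mixture of centered normal densities, so its Fourier transform is positive. By Wiener's theorem the translates of $\prod_if(y_i)$ span a dense subspace of $L^1(\mathbb R^n)$. Thus $1_{\mathcal S}=\alpha$ almost everywhere, and $\alpha\in\{0,1\}$. ∎

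### 5.2 Proof of Proposition 2.3

By invariance the maps $T_by=y+X(y)b$ form a group. Each adds to $y_i$ a function of the earlier coordinates, so each preserves Lebesgue measure. The statistic $A$ is constant on orbits and lies in the orbit of $y$. It is therefore a maximal invariant, and it determines the design.

Let $p_\theta(y)=\prod_if(y_i-\eta_i)$ and $\bar p(y)=\int p_\theta(T_by)\,db$. This integral is positive. It is finite because $X$ has $k$ independent rows and $f$ is bounded and integrable. For $g\ge0$,
$$E[g(y)\mid A]=\bar p(y)^{-1}\int g(T_by)\,p_\theta(T_by)\,db.\tag{8}$$
To check this, multiply the right side by $h(y)p_\theta(y)$, with $h\ge0$ invariant, and integrate over $y$. The substitution $y\mapsto T_{-b}y$ turns the result into $\int hg\,p_\theta\,dy$.

The first two derivatives of $p_\theta(T_by)$ in $b$ are integrable for the same reason, so they integrate to zero. For $u,u'\in V$ determined by $A$, this gives
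$$E[u^T\psi(\varepsilon)\mid A]=0,\qquad E[u^T\psi(\varepsilon)\,u'^T\psi(\varepsilon)\mid A]=E\Big[\sum_iu_iu_i'\rho''(\varepsilon_i)\Bigm|A\Big].\tag{9}$$
Apply the first identity to the approximation of $\ddot\eta$ supplied by the cover. This yields
$$E\|H-E[K\mid A]\|\le Cn\delta.\tag{10}$$

Now write $U=U_0+U_1$, where $U_0$ uses the cover's approximation of $\dot\eta$. Then $E\|U_0\|^2\le Cn$ and $E\|U_1\|^2\le Cn\delta^2$. By (9), $E[U_0\mid A]=0$, and $E[U_0U_0^T\mid A]$ is within $Cn\delta$ of $E[K\mid A]$ in $L^1$. The two displayed bounds of the proposition follow from (10) and the Cauchy–Schwarz inequality.

For the remaining claim write
$$\eta_i=\phi(x_i)^Tb(\theta)+\Delta_i,\qquad|\Delta_i|\le\delta.\tag{11}$$
In the linear model with mean $\phi^Tb$, the law of $A$ does not depend on $b$. The Kullback–Leibler divergence of the true model from this one, at $b=b(\theta)$, is
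$$\sum_iE\{\rho(\varepsilon_i+\Delta_i)-\rho(\varepsilon_i)\}\le Cn\delta^2,$$
because $\Delta_i$ is determined by the past and $E\psi(\varepsilon_1)=0$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### 5.3 A Laplace Expansion with a Leverage Bound

Let $v$ have density proportional to $e^{-\Lambda}$ on $V$, where $\nabla^2\Lambda\ge c_0>0$. Two standard inequalities hold, the first for smooth $g$ and the second for 1-Lipschitz $g$ [Brascamp and Lieb (1976), Ledoux (2001)]:
$$\operatorname{Var}g(v)\le c_0^{-1}E\|\nabla g(v)\|^2,\qquad\Pr\{|g(v)-Eg(v)|>t\}\le2e^{-c_0t^2/2}.\tag{12}$$
If also $\nabla\Lambda(0)=0$, integration by parts gives
$$c_0E\|v\|^2\le E[v^T\nabla\Lambda(v)]=k.\tag{13}$$

**Lemma 5.1.** *Let $G_i\ge1$ and $\rho_i,\varphi_i\in C^4(\mathbb R)$. Suppose that for all $u\in V$ and $t\in\mathbb R^n$:*

*(a) $\sum_i\rho_i'(0)u_i=\sum_i\varphi_i'(0)u_i=0$ and $\sum_i\rho_i''(t_i)u_i^2\ge c_0\|u\|^2$;*

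*(b) $|\rho_i^{(j)}|\le C_0G_i$ and $|\varphi_i^{(j)}|\le C_0G_i$ everywhere, for $j=2,3,4$;*

*(c) $\sum_iG_i^2u_i^2\le C_0\|u\|^2$ and $\sum_iG_i^2\lambda_i^2\le C_0\tau$.*

*Let $v$ have density proportional to $\exp\{-\sum_i\rho_i(v_i)\}$ on $V$, and form $Q$ with $D=\operatorname{diag}\{\rho_i''(0)\}$. If $\lambda\kappa$ is small enough, then*
$$\Big|E\sum_i\varphi_i(v_i)-\sum_i\varphi_i(0)-\tfrac12\sum_i\varphi_i''(0)q_{ii}\Big|\le C\tau .$$
*The threshold and $C$ depend only on $c_0$ and $C_0$.*

*Proof.* The matrix $Q=QP$ is symmetric, has operator norm at most $1/c_0$, and satisfies $QDu=u$ on $V$. Its columns $Q_i$ lie in $V$, and $\|Q_i\|^2\le C\lambda_i$. Put
$$R_j(t)=\rho_j'(t)-\rho_j'(0)-\rho_j''(0)t,\qquad Z_i=\sum_jq_{ij}R_j(v_j).$$
Then $|R_j(t)|\le CG_jt^2$ and $Z\in V$. The derivative of $\sum_j\rho_j(v_j)$ in the direction $Q_i$ is $v_i+Z_i$. For $g\in C^1$ such that $g$ and $\nabla g$ grow at most polynomially, integration by parts gives the Stein identity
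$$E[v_ig]=E[\partial_{Q_i}g]-E[Z_ig].\tag{14}$$

*The mean.* Let $\bar v=Ev$. By (6), (12) and (13), $\operatorname{Var}v_i\le C\lambda_i$ and $\|\bar v\|_\infty\le C\sqrt{\lambda\kappa}$. Taking $g=1$ in (14) gives $\bar v=-EZ$. Since $|ER_j(v_j)|\le CG_j(\lambda_j+\bar v_j^2)$, assumption (c) yields
$$\|\bar v\|\le C\sqrt\tau+C\|\bar v\|_\infty\|\bar v\| .$$
For small $\lambda\kappa$ the last term can be absorbed. Then $\bar v_i^2\le C\lambda_i$. Applying the concentration bound in (12) to $v_i/\sqrt{\lambda_i}$, and then (c), gives
$$\|\bar v\|\le C\sqrt\tau,\qquad Ev_i^4\le C\lambda_i^2,\qquad E\|Z\|^2\le C\sum_jG_j^2Ev_j^4\le C\tau.\tag{15}$$
By the Cauchy–Schwarz inequality, also $\sum_iG_i\lambda_i|\bar v_i|\le C\tau$.

*Second moments.* Use (14) with $g=v_i$ and then with $g=Z_i$:
$$Ev_i^2-q_{ii}=-E[v_iZ_i]=EZ_i^2-\sum_jq_{ij}^2ER_j'(v_j).$$
Taylor's theorem gives $|ER_j'(v_j)|\le CG_j(|\bar v_j|+\lambda_j)$. Assumption (c) gives $\sum_iG_iq_{ij}^2\le C\lambda_j$ and $\sum_iG_iZ_i^2\le C\|Z\|^2$. Therefore
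$$\sum_iG_i|Ev_i^2-q_{ii}|\le C\tau+C\sum_jG_j\lambda_j(|\bar v_j|+\lambda_j)\le C\tau .$$

*Third moments.* With $g=v_i^2$, (14) reads $Ev_i^3=2q_{ii}\bar v_i-E[Z_iv_i^2]$. Since $0\le q_{ii}\le C\lambda_i$,
$$\sum_iG_i|Ev_i^3|\le C\tau+(E\|Z\|^2)^{1/2}\Big(\sum_iG_i^2Ev_i^4\Big)^{1/2}\le C\tau .$$

Now expand each $\varphi_i$ to third order. The linear terms sum to zero by (a), and the last two bounds control the quadratic and cubic terms. The remainder has expectation at most $C\sum_iG_iEv_i^4\le C\tau$. ∎

### 5.4 Proof of Theorem 2.4

Fix a matrix entry, and let $w_i$ be that entry of $\dot\eta_i\dot\eta_i^T$. The cover supplies $w^0\in V$ with $\|w-w^0\|_\infty\le\delta$. Put $S=\sum_iw_i\rho''(\varepsilon_i)$. By (10) and $\tau\ge1/n$, it suffices to prove
$$E[S\mid A]=\sum_iw_i\omega_i+O_p(\tau).\tag{16}$$
With $\Delta$ as in (11), let $\varepsilon'=\varepsilon+\Delta$. Then $\varepsilon'\in y+V$.

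**Step 1: the pilot fit.** Theorem 3.5 of Pinelis (1994) states the following. A Hilbert space martingale started at zero, whose increments are bounded in norm by constants $d_i$, reaches norm $t$ with probability at most $2\exp\{-t^2/(2\sum_id_i^2)\}$.

Let $\underline\chi(t)=\inf_{|z|\le1}\chi''(t+z)\in(0,1]$, $\nu=E\underline\chi(\varepsilon_1)$ and $\ell=s/(4\sqrt\lambda)$. Since $|\chi'|\le1$ and $\tau\le\lambda\kappa$, the inequalities
$$\Big\|\sum_i\chi'(\varepsilon_i)a_i\Big\|\le\frac{\nu\ell}8,\qquad\Big\|\sum_i\{\underline\chi(\varepsilon_i)-\nu\}a_ia_i^T\Big\|\le\frac\nu2$$
both hold except with probability $4\exp\{-1/(C\lambda\kappa)\}$.

Any $u\in V$ with $\|u\|\le\ell$ has $\|u\|_\infty\le s/4$. When the two inequalities hold, $\|u\|=\ell$ and $n$ is large, (6) gives
$$\sum_i\{\chi(\varepsilon_i'+u_i)-\chi(\varepsilon_i')\}\ge-(\nu\ell/8+\sqrt n\,\delta)\ell+\nu\ell^2/4>0 .$$
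Convexity then forces $\|\tilde e-\varepsilon'\|<\ell$. By (C4), the event $\mathcal N=\{\|\tilde e-\varepsilon'\|_\infty>s/4\}$ has probability at most $n^{-11}$ for large $n$.

**Step 2: a regular event.** Put $G_i=G(\varepsilon_i)$ and fix $\alpha>0$. By (7), Step 1 and Markov's inequality, there is a $C$ such that for large $n$ the following hold on an event $\mathcal E$ of probability at least $1-\alpha$:

- **(E1)** $\sum_i\underline\rho(\varepsilon_i)u_i^2\ge\mu\|u\|^2/2$ and $\sum_iG_i^2u_i^2\le C\|u\|^2$ for all $u\in V$.
- **(E2)** $\|P\psi(\varepsilon)\|+\|P\{wr'(\varepsilon)\}\|\le C\sqrt\kappa$.
- **(E3)** $\sum_iG_i^2\lambda_i^2\le C\tau$, $\sum_iG_i^2\le Cn$ and $E[S^2\mid A]\le Cn^2$.
- **(E4)** $\mathcal N$ does not occur, and $\Pr(\mathcal N\mid A)\le n^{-10}$.

Fix a sample in $\mathcal E$ and take $n$ large. The rest of the proof is deterministic. The sample supplies the value of $A$ and the numbers $G_i$, and $v$ below is a variable of integration.

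By (E1), the function $u\mapsto\sum_i\rho(\varepsilon_i'+u_i)$ has Hessian at least $\mu/2$ on $\{u\in V:\|u\|_\infty\le2s\}$. By (E2) and (E3), its gradient at zero has norm at most $C\sqrt\kappa$. Since $\lambda\kappa\to0$, this set contains every ball about zero in $V$ of radius $O(\sqrt\kappa)$. The function therefore has exactly one critical point $u^*$ in the set. It is the minimizer there, and
$$\|u^*\|\le C\sqrt\kappa,\qquad\|u^*\|_\infty\le C\sqrt{\lambda\kappa}.\tag{17}$$
By (E4), the region defining $e$ contains $\varepsilon'+u^*$ and lies within sup-distance $2s$ of $\varepsilon'$. Hence
$$e=\varepsilon'+u^*,\qquad P\psi(e)=0,\qquad\|e-\tilde e\|_\infty\le s/2 .$$

**Step 3: a log-concave substitute.** By (8), given $A$ the vector $\varepsilon'$ is distributed as $e+v$, where $v\in V$ has density
$$\pi(v)\propto\exp\Big\{-\sum_i\rho(e_i+v_i-\Delta_i)\Big\}.$$
In this representation $S=\sum_iw_i\rho''(e_i+v_i-\Delta_i)$. Let $\mathcal C=\{v\in V:\|v\|_\infty\le s\}$. Outside $\mathcal C$ one has $\|e+v-\tilde e\|_\infty>s/2$, so (E4) gives $\pi(\mathcal C^c)\le n^{-10}$.

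Fix a smooth compactly supported function $\sigma$ with $\sigma(t)=t$ for $|t|\le s$ and $|\sigma|\le2s$. Define $\rho_i$ by
$$\rho_i(0)=\rho(e_i),\qquad\rho_i'(0)=\psi(e_i),\qquad\rho_i''(t)=\rho''\{e_i+\sigma(t)\}.$$
Then $\rho_i(t)=\rho(e_i+t)$ for $|t|\le s$. For all $t$, $\rho_i''(t)\ge\underline\rho(\varepsilon_i)$ and $|\rho_i^{(j)}(t)|\le CG_i$ for $2\le j\le6$.

Let $\tilde\pi\propto\exp\{-\sum_i\rho_i(v_i)\}$ on $V$. By (E1), it satisfies (12) and (13) with $c_0=\mu/2$. Hence
$$\tilde\pi(\mathcal C^c)\le\tilde\pi(\|v\|>s/\sqrt\lambda)\le2e^{-1/(C\lambda)}\le n^{-10}.$$
On $\mathcal C$ the two unnormalized log densities differ by at most $\delta\sum_iG_i\le Cn\delta$. Therefore
$$\|\pi-\tilde\pi\|_{\rm TV}\le Cn^{-2}.\tag{18}$$

Put $\tilde S(v)=\sum_iw_i\rho_i''(v_i)$. Then $|\tilde S|\le Cn$ everywhere, and $|S-\tilde S|\le Cn\delta$ on $\mathcal C$. By (E3) and the Cauchy–Schwarz inequality, $E_\pi[|S|1_{\mathcal C^c}]\le Cn^{-4}$. Together with (18), these bounds give
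$$|E[S\mid A]-E_{\tilde\pi}\tilde S|\le C/n.\tag{19}$$

**Step 4: removing the linear term.** Define
$$\Gamma_i(v)=w_i\rho_i'''(v_i)-cw_i^0\rho_i''(v_i).$$
Since $r'=\rho'''-c\rho''$,
$$|\Gamma_i(v)-w_ir'(\varepsilon_i)|\le CG_i(|v_i|+|u_i^*|+\delta).$$
By (E1)–(E3) and (17),
$$\|P\Gamma(v)\|\le C(\sqrt\kappa+\|v\|),\qquad v\in V.\tag{20}$$
Let $\beta=Q\{w\rho'''(e)\}\in V$. Because $QDw^0=w^0$, one has $\beta-cw^0=Q\Gamma(0)$. By (6) and (20),
$$\|\beta-cw\|_\infty\le C(\sqrt{\lambda\kappa}+\delta).\tag{21}$$
In particular the $\beta_i$ are bounded.

Take $\varphi_i=w_i\rho_i''-\beta_i\rho_i'$. The vector with coordinates $\varphi_i'(0)$ is $w\rho'''(e)-D\beta$, which is orthogonal to $V$ by the definition of $Q$. All hypotheses of Lemma 5.1 now hold.

The sum $\sum_i\beta_i\rho_i'(v_i)$ vanishes at $v=0$. It has mean zero under $\tilde\pi$, by integration by parts. The lemma therefore gives
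$$E_{\tilde\pi}\tilde S=\sum_iw_i\rho''(e_i)+\tfrac12\sum_i\{w_i\rho^{(4)}(e_i)-\beta_i\rho'''(e_i)\}q_{ii}+O(\tau).\tag{22}$$
By (3) and the symmetry of $Q$, the two sums add up to $\sum_iw_i\omega_i$. Since $\alpha$ was arbitrary, (19) and (22) prove (16). ∎

### 5.5 Proof of Theorem 2.5

The second term on the right of (22) is the chosen entry of $J^*-J$. By (17), $\rho^{(j)}(e_i)=\rho^{(j)}(\varepsilon_i)+o_p(1)G_i$ uniformly in $i$, for $j=2,3,4$. With (7) and (E1), this gives $u^TDu=\{\mu+o_p(1)\}\|u\|^2$ uniformly on $V$. Hence $q_{ii}=\{\mu^{-1}+o_p(1)\}h_{ii}$ uniformly in $i$.

Summing (E1) and the second bound in (7) over an orthonormal basis of $V$ gives
$$\sum_iG_ih_{ii}=O_p(k),\qquad\sum_iw_i\{\rho^{(j)}(\varepsilon_i)-\mu_j\}h_{ii}=o_p(k),\quad j=3,4.$$
By (21), the entry of $J^*-J$ is therefore
$$\frac{\mu_4-c\mu_3}{2\mu}\sum_iw_ih_{ii}+o_p(k).$$
Theorem 2.4 now gives (4).

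For (5), fix a sample in $\mathcal E$ and consider
$$\tilde S^\circ(v)=\sum_i\{w_i\rho_i''(v_i)-cw_i^0\rho_i'(v_i)\}.$$
Its mean under $\tilde\pi$ is $E_{\tilde\pi}\tilde S$, and its gradient on $V$ is $P\Gamma(v)$. By (12), (13) and (20), its variance is at most $C\kappa$. On $\mathcal C$ it is within $Cn\delta$ of $S^\circ=\sum_iw_ir(e_i+v_i-\Delta_i)$, which represents the chosen entry of $K^\circ$.

Chebyshev's inequality, (18) and (19) show that on $\mathcal E$, for $t\ge1$,
$$\Pr\{|S^\circ-E[S\mid A]|>t\sqrt\kappa\mid A\}\le C/t^2+o(1).$$
The unconditional probability is thus at most $\alpha+C/t^2+o(1)$. With (10), this proves (5). ∎

### 5.6 Proofs of Corollaries 3.1 and 3.2

For the indicator cover, $h_{ii}=1/n_j$ in group $j$. Thus $\kappa=d$, $\lambda=1/\min_jn_j$ and $\tau=\sum_jn_j^{-1}$. The matrix $Q$ is block diagonal, and every entry of its $j$th block is $1/L_{2j}$. Summing (3) within groups gives Corollary 3.1.

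For Corollary 3.2, rescale so that $\mathcal X=[-1,1]$. By Bernstein's theorem, a function that is holomorphic and bounded on a neighborhood of $[-1,1]$ has Chebyshev coefficients at most $C\varrho^{-j}$. Here $C$ and $\varrho>1$ depend only on the bound and the neighborhood [Trefethen (2013), Chapter 8]. Truncating the series gives the cover.

Let $g$ be a polynomial of degree less than $k$. Markov's polynomial inequality $\|g'\|_\infty\le k^2\|g\|_\infty$ shows that $|g|\ge\|g\|_\infty/2$ on a subinterval of length $1/(2k^2)$. For large $n$ this interval contains at least $m/(8k^2)$ grid points, so
$$\sum_{i\le m}g(x_i)^2\ge\frac{m\|g\|_\infty^2}{32k^2}.$$
Consequently (2) holds with $\Sigma=\sum_{i\le m}\phi(x_i)\phi(x_i)^T$ and $\lambda_i=32k^2/m$. Then $\tau=\lambda\kappa=O(nk^4/m^2)$, which gives (b). For (a), use $\lambda_i=h_{ii}\le32k^2/m$, so that $\tau\le\lambda\kappa\le32k^3/m$. ∎

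### 5.7 Proof of Theorem 3.3

By Cauchy's estimates, all the functions listed in Definition 2.2 are holomorphic in $\theta$ and uniformly bounded on a smaller neighborhood of $\overline\Theta$. In particular (C2) holds.

Expand each function in a tensor Chebyshev series in $\theta$. Bernstein's bound, applied in each coordinate, shows that the coefficients decay geometrically, uniformly in $x$. Truncate at degree $C_M\log n$ in each coordinate. Collect the retained coefficients, together with the constant $1$, in a vector $\Phi(x)\in\mathbb R^N$. Then $N=O(\log^pn)$ and $\|\Phi(x)\|\le C$. For each $\theta$, each listed function is within $n^{-M}/2$ of $\Phi(x)^Tb$ for some $b$ with $\|b\|\le\sqrt N$.

The next step removes points of high leverage. Downweighting a few rows for this purpose is an idea of Cohen et al. (2015). The version here uses the standard log-determinant potential.

Put $\bar\lambda=\epsilon_n/N$, $\xi=n^{-M}/(2\sqrt N)$ and $\Phi_i=\Phi(x_i)$. Start with $B$ empty and let
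$$W=\xi^2\,\mathrm{Id}+\sum_{i\notin B}\Phi_i\Phi_i^T .$$
While some $i\notin B$ has $\Phi_i^TW^{-1}\Phi_i>\bar\lambda/2$, add it to $B$ and update $W$. Each step multiplies $\det W$ by $1-\Phi_i^TW^{-1}\Phi_i\le e^{-\bar\lambda/2}$. Throughout, $\xi^{2N}\le\det W\le(\xi^2+Cn)^N$. The procedure therefore stops with
$$|B|\le\frac{2N}{\bar\lambda}\log(1+Cn/\xi^2)=O\{(\log n)^{2p+1}/\epsilon_n\}=O(n/\log n).$$

Let $\phi(x)$ consist of the coordinates of $\Phi(x)$ along those orthonormal eigenvectors of $\sum_{i\notin B}\Phi_i\Phi_i^T$ whose eigenvalues are at least $\xi^2$. There is at least one such eigenvector, because $\Phi$ contains the constant.

For $i\notin B$, the discarded directions change $\Phi_i^Tb$ by at most $\xi\|b\|\le n^{-M}/2$. So $\phi$ is a cover of these points with accuracy $n^{-M}$ and $k\le N$. Since $1/t\le2/(t+\xi^2)$ for $t\ge\xi^2$, its leverages satisfy
$$h_{ii}\le2\Phi_i^TW^{-1}\Phi_i\le\bar\lambda .$$
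Hence $\tau\le\lambda\kappa\le\epsilon_n$, and (C1)–(C4) hold for the observations outside $B$. Proposition 2.3 and Theorems 2.4 and 2.5 apply to them.

The observations in $B$ are independent of $A$, so they contribute exactly $\mu\sum_{i\in B}\dot\eta_i\dot\eta_i^T$ to $H$. Their contribution to $K^\circ$ has this mean, and its entries have variance $O(|B|)$. This proves both displayed statements. ∎

## References

Amari, S. (1982). Geometrical theory of asymptotic ancillarity and conditional inference. *Biometrika* 69, 1–17.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proc. Innovations in Theoretical Computer Science.*

Cox, D. R. (1980). Local ancillarity. *Biometrika* 67, 279–286.

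Efron, B. (1975). Defining the curvature of a statistical problem. *Ann. Statist.* 3, 1189–1242.

Efron, B. and Hinkley, D. V. (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. *Biometrika* 65, 457–487.

Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proc. Roy. Soc. London A* 144, 285–307.

Fraser, A. M., Fraser, D. A. S. and Staicu, A.-M. (2010). Second order ancillary: a differential view from continuity. *Bernoulli* 16, 1208–1223.

Fraser, D. A. S. (1979). *Inference and Linear Models.* McGraw-Hill.

Katsevich, A. (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Lane, A. (2021). Optimal relevant subset designs in nonlinear models. arXiv:2106.09633.

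Lane, A. (2022). Efficiency requires adaptation. arXiv:2206.10437.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

Lindley, D. V. (1980). Approximate Bayesian methods. *Trabajos de Estadística y de Investigación Operativa* 31, 223–245.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Skovgaard, I. M. (1985). A second-order investigation of asymptotic ancillarity. *Ann. Statist.* 13, 534–551.

Skovgaard, I. M. (1986). Successive improvement of the order of ancillarity. *Biometrika* 73, 516–519.

Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *J. Amer. Statist. Assoc.* 81, 82–86.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice.* SIAM.

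Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1028–1045.
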